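\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Obj}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{Variation regularization of shallow neural networks:\\ a sharp Sobolev inequality\\ to prevent breakdown in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how much variation a network with one hidden layer must spend to form a spike. Higher-order variation regularization (HOVR) penalizes the $q$th power of the $k$th derivatives over a $J$-dimensional domain, and it has been combined with the trimmed loss to keep networks from fitting outliers. When $kq<J$, the Sobolev embedding into bounded functions fails, and two hidden layers suffice to form spikes at no cost. We prove that the embedding survives for one hidden layer, with any continuous activation and no bound on the weights. For width $N$ and $1<kq<J$, the interior supremum is at most $CN^{\gamma}$ times the $W^{k,q}$ norm, where
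\[
\gamma=\frac{J-kq}{q(J-1)}\quad(q\le 2),\qquad \gamma=\frac{J-kq}{2J-q}\quad(q\ge 2).
\]
Both exponents are optimal, and the optimal order for $kq=J$ is $(\log N)^{1-1/q}$. It follows that the trimmed loss with HOVR keeps the predictions of shallow networks bounded under arbitrary outliers, in every dimension. For $q=2$ we also obtain a sharp Rademacher complexity bound, the minimax rate in truncated squared loss under adversarial contamination, and a pointwise error bound whose exponents do not depend on $J$.
\end{abstract}

\section{Introduction}

A neural network can change its value near one observation while leaving its other predictions almost unchanged. This flexibility is harmful when the observation is an outlier. Robust criteria such as the trimmed loss (Rousseeuw, 1984) recognize outliers by their large residuals, and a narrow spike removes that evidence.

Okuno and Yagishita (2023) proposed to suppress such spikes by adding higher-order variation regularization (HOVR) to the trimmed loss. The higher-order variation (HOV) is the integral of the $q$th power of the $k$th derivatives. They proved that the HOV of the fitted network stays bounded under arbitrary outliers, as long as their number does not exceed the trimming budget. To conclude that the \emph{predictions} stay bounded, one needs an inequality that controls the values of a network by its HOV.

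For $J$-dimensional covariates, Sobolev's theorem gives this inequality when $kq>J$. For $kq<J$ it is false, since a spike of unit height and radius $r$ has HOV of order $r^{J-kq}$. This is the usual situation, because high derivatives are costly to compute. The benchmark experiments of Okuno and Yagishita, for instance, use $q=2$ and $k\le2$ with $J$ as large as $5$. In this regime, the penalty can prevent spikes only if the architecture makes them expensive.

We show that a single hidden layer does so, and we find the exact order of the cost (Theorem~\ref{thm:sobolev}). No assumption is made on the weights, on the separation of the hidden directions, or on the activation beyond continuity. The answer changes form at $q=2$. Polynomial spikes are optimal for $q\le 2$, whereas for $q>2$ cheaper spikes are obtained from random directions. With two hidden layers the cost is zero, already at fixed width.

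The main difficulty is cancellation. Units with huge coefficients and nearly parallel directions may sum to a small function, so the HOV gives no control of individual units. We rewrite each frequency component of the network as a mixture of \emph{bounded} ridge polynomials, with total mass at most $C\sqrt N$ times the $L^2$ norm of the component (Lemma~\ref{lem:rep}). The same representation bounds the Rademacher complexity, which leads to statistical guarantees with HOVR as the only regularizer.

\subsection{Related works}

The closest results fall into two groups.

\subsubsection*{Works related to ridge functions}
A shallow network is a sum of ridge functions. We use the orthogonal expansion of such sums developed by Logan and Shepp (1975) and Petrushev (1998). Oskolkov (1997) and Konovalov, Leviatan and Maiorov (2008) showed that, for radial targets in $L^2$, sums of $N$ ridge functions are essentially no better than polynomials of degree of order $N^{1/(J-1)}$. Wang (2026) uses this obstruction to prove approximation lower bounds for ReLU networks. These works are the closest to ours in method, and the idea of testing against a spherical polynomial adapted to the $N$ directions comes from this literature. Our representation involves no radial target, and it is applied for all $q$ and to random linear functionals.

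That one hidden layer localizes poorly was observed by Chui, Li and Mhaskar (1994), and related Fourier reasoning underlies the depth separation of Eldan and Shamir (2016). Grohs and Voigtlaender (2021) prove Sobolev-type embeddings for network approximation spaces using bounds on the weights. Shmalo (2026) removes weight bounds under a Lipschitz constraint. His argument uses the fact that the kinks of piecewise linear units cannot cancel, and he notes that it does not extend directly to smooth activations. We know of no earlier sharp Sobolev inequality for networks in the range $kq\le J$.

\subsubsection*{Works related to HOVR and outliers}
The degeneracy of gradient penalties in dimension two and higher is well known (Nadler, Srebro and Zhou, 2009). Green, Balakrishnan and Tibshirani (2021) avoid it by using a graph, and Ding et al.\ (2024) obtain rates for gradient-penalized ReQU networks of prescribed size. Nonparametric regression with adversarial outliers has been studied with kernel methods (Zhao and Wan, 2023), univariate splines (Moradi, Akbarinodehi and Maddah-Ali, 2025), and local packings (Li and Neykov, 2026). Here we analyze the criterion of Okuno and Yagishita itself, over classes that may have infinite pseudo-dimension and far more units than observations.

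\section{A Sobolev Inequality to Prevent Breakdown}

Sections~\ref{sec:nn} and~\ref{sec:loss} fix the model and the training criterion. Section~\ref{sec:main} states the main inequality, and Section~\ref{sec:bd} applies it to breakdown.

\subsection{Neural network}\label{sec:nn}

Let $J\ge2$ and $k\ge1$ be integers, let $1\le q<\infty$, and let $\Omega\subset\R^J$ be a compact box. We write $W^{k,q}$ for the Sobolev space and $H^k=W^{k,2}$. Define
\[
\M_N=\Big\{f(x)=\sum_{j=1}^N g_j(a_j\cdot x)\ :\ |a_j|=1,\ g_j\in C(\R),\ f\in W^{k,q}(\Omega)\Big\}.
\]
This class contains every network in $W^{k,q}(\Omega)$ with one hidden layer of $N$ units and a continuous activation. It also allows learned activations, and any number of units sharing $N$ directions.

The notation $\lesssim$ and $\asymp$ hides constants that may depend on $J,k,q$, the fixed domains, the penalty weights below and, in Section~\ref{sec:stat}, the quantities fixed in Assumption~\ref{ass}. They never depend on $N$, $n$, $a_j$ or $g_j$.

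\subsection{Trimmed loss and HOVR}\label{sec:loss}

The clean observations $(x_i,y_i)$, $i\le n$, have covariates in a compact box $K\subset\operatorname{int}\Omega$. An adversary replaces at most $m$ of them by arbitrary points of $\Omega\times\R$. Let $|r_{(1)}|\le\dots\le|r_{(n)}|$ be the ordered residuals of $f$ on the contaminated data. The criterion of Okuno and Yagishita is
\[
\Obj(f)=\frac12T_h(f)+\lambda C_{k,q}(f),\qquad
T_h(f)=\frac1n\sum_{i=1}^h r_{(i)}^2,\qquad
C_{k,q}(f)=\sum_{|\beta|=k}w_\beta\int_\Omega|\partial^\beta f|^q ,
\]
with $\lambda>0$ and $w_\beta\ge0$. As in their experiments, every pure derivative $\partial_j^k$ has positive weight. If $q=1$, we require all $w_\beta>0$. The null space $\mathcal P=\{f:C_{k,q}(f)=0\}$ is then a finite-dimensional space of polynomials.

\subsection{Sharp Sobolev inequality}\label{sec:main}

For $kq\le J$, put
\begin{equation}\label{eq:SN}
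r_N=\begin{cases}N^{-1/(J-1)},&q\le2,\\ N^{-q/(2J-q)},&q\ge2,\end{cases}
\qquad
S_N=\begin{cases}r_N^{\,k-J/q},&kq<J,\\ (\log eN)^{1-1/q},&kq=J.\end{cases}
\end{equation}
For $kq<J$ we have $S_N=N^\gamma$, with $\gamma$ as in the abstract, and $r_N$ is the radius of an optimal spike.

\begin{theorem}\label{thm:sobolev}
Let $1<kq\le J$ and $N\ge1$.
\begin{enumerate}[(i)]
\item Every $f\in\M_N$ and $x\in\operatorname{int}\Omega$ satisfy
\[
|f(x)|\lesssim \dist(x,\partial\Omega)^{-J/q}\,S_N\,\|f\|_{W^{k,q}(\Omega)} .
\]
\item For every $x_0\in\Omega$, some $f\in\M_N$ satisfies $f(x_0)=1$ and $\|f\|_{W^{k,q}(\Omega)}\lesssim 1/S_N$. If $q\ge2$ and $kq<J$, it can be taken to be a sigmoid network with at most $N$ units.
\end{enumerate}
\end{theorem}

The proof is in Supplements~\ref{s:rep}--\ref{s:lower}. For $q=2$, we have $S_N\lesssim\sqrt N$ in every dimension.

Some distance from the boundary is necessary. At a corner of $[0,1]^J$, the single sigmoid unit $\sigma(-\sum_jx_j/r)$ is already a spike of radius $r$. The penalty should therefore be integrated over a box slightly larger than the range of the data.

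In the remaining cases of (ii), our examples are sums of $N$ ridge polynomials. Following Maiorov and Pinkus (1999), one can choose a smooth activation that agrees, on disjoint intervals, with translates of all polynomials with rational coefficients. Networks of width $N$ with this fixed activation approximate these examples in $C^k(\Omega)$, so they also attain the order $S_N$.

The next proposition treats total variation, which Theorem~\ref{thm:sobolev} omits, and shows that the restriction on depth is necessary.

\begin{proposition}\label{prop}
\begin{enumerate}[(i)]
\item For $k=q=1$, Theorem~\ref{thm:sobolev}(i) holds with $2^NN^{J-1}$ in place of $S_N$.
\item Let $kq<J$. Fix a sigmoid architecture with at least two hidden layers, the first two having at least $2J$ and $s$ units. For any distinct $z_1,\dots,z_s\in\Omega$ and any $v_1,\dots,v_s\in\R$, there are networks $f^{(l)}$ with this architecture such that $C_{k,q}(f^{(l)})\to0$ and $f^{(l)}\to\sum_iv_i\mathbf 1_{\{z_i\}}$ pointwise on $\Omega$.
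\end{enumerate}
\end{proposition}

The proof is in Supplement~\ref{s:prop}.

\subsection{Breakdown of predictions}\label{sec:bd}

Let $p$ be an integer such that no nonzero element of $\mathcal P$ vanishes at $p$ of the clean covariates. For $k=1$, one can take $p=1$.

\begin{corollary}\label{cor:bd}
Let $1<kq\le J$, $\eta\ge0$ and $m\le\min\{n-h,h-p\}$. Every $f\in\M_N$ with $\Obj(f)\le\Obj(0)+\eta$ satisfies
\[
\sup_K|f|\le C S_N .
\]
The constant $C$ may depend on the clean data, $\lambda$ and $\eta$, but not on the outliers, $N$ or the activation. For $k=q=1$, the same holds with $2^NN^{J-1}$ in place of $S_N$.
\end{corollary}

The proof is in Supplement~\ref{s:prop}. Global optimality is not required: it suffices that training does about as well as the zero predictor. Since the classical embedding handles $kq>J$ in the same way, shallow networks are protected for all $k$, $q$ and $J$.

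For deeper networks with $kq<J$, the conclusion fails for every $\eta>0$. By Proposition~\ref{prop}(ii) with $s=1$, an outlier of any size can be fitted to any accuracy while $\Obj(f)\le\Obj(0)+\eta$. With $s=n$ and distinct covariates, the infimum of $\Obj$ is zero for every $\lambda$.

\section{Statistical Guarantees}\label{sec:stat}

Throughout this section, $q=2$ and $2k\le J$. Thus $S_N^2=N^{(J-2k)/(J-1)}$ if $2k<J$, and $S_N^2=\log eN$ if $2k=J$. Section~\ref{sec:rad} bounds the capacity left by HOVR, and Section~\ref{sec:conv} derives error bounds under contamination.

\subsection{Rademacher Complexity}\label{sec:rad}

\begin{theorem}\label{thm:rad}
For arbitrary $x_1,\dots,x_n\in K$ and independent uniform signs $\zeta_i$,
\[
\E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\zeta_if(x_i)\Big|:\ f\in\M_N,\ \|f\|_{H^k(\Omega)}\le1\Big\}\lesssim\frac{S_N}{\sqrt n}.
\]
\end{theorem}

The proof is in Supplement~\ref{s:rad}. By Theorem~\ref{thm:sobolev}(ii), this order is attained when all $x_i$ coincide. In particular, the free choice of the $N$ directions costs no additional logarithmic factor.

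\subsection{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The clean pairs are i.i.d., and $x_i$ has a density on $K$ bounded above and away from zero.
\item $y_i=f_*(x_i)+e_i$ with $f_*$ measurable. The noise $e_i$ is independent of $x_i$, and its density $\pi$ is continuous, even and strictly decreasing on $[0,\infty)$.
\item For a fixed $\tau>0$, we have $m+\tau n\le h\le n-m-\tau n$.
\end{enumerate}
\end{assumption}

No moments are assumed, so Cauchy noise is allowed. Since $f_*$ may be unbounded, we measure the error by
\[
\Risk(f)=\E_x\min\{(f-f_*)^2(x),1\},\qquad \Risk_n(f)=\frac1n\sum_{i=1}^n\min\{(f-f_*)^2(x_i),1\}.
\]
For $|f_*|\le1$, the squared $L^2$ error of $f$ clipped to $[-1,1]$ is at most $4\Risk(f)$. We call $\hat f\in\mathcal F$ an $\eta$-minimizer if $\Obj(\hat f)\le\inf_{\mathcal F}\Obj+\eta$.

\begin{theorem}\label{thm:oracle}
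Suppose that Assumption~\ref{ass} holds. Fix $\mathcal F\subset\M_N$ and $g\in\mathcal F$ with $\Risk(g)\le\tau/4$, and put
\[
\Delta=\Risk(g)+\lambda\{1+C_{k,2}(g)\}+\frac{S_N^2}{n\lambda}+\sqrt{\frac{\log n}{n}}+\frac mn+\eta .
\]
With probability at least $1-C/n$, for every contamination, every $\eta$-minimizer satisfies
\[
\Risk(\hat f)+\Risk_n(\hat f)+\lambda C_{k,2}(\hat f)\le C\Delta ,
\]
where $C$ does not depend on $f_*$, $g$ or $\mathcal F$.
\end{theorem}

The proof is in Supplement~\ref{s:oracle}. Suppose that $N\to\infty$, that $\lambda,\eta,m/n\to0$, and that $S_N^2=o(n\lambda)$. By universal approximation, $\Risk(\hat f)$ and $\Risk_n(\hat f)$ then tend to zero in probability for every $f_*$, both for $\M_N$ and for sigmoid networks of width $N$. These conditions allow $N/n\to\infty$.

The following three consequences are proved in Supplement~\ref{s:cor}, all under Assumption~\ref{ass}. The first rules out spikes even at the locations of the outliers.

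\begin{corollary}\label{cor:sup}
Let $K'\subset\operatorname{int}K$ be compact. If $\Delta\lesssim\lambda$ and $\sqrt N\lambda^{(2k-1)/(4k)}$ is sufficiently small, then on the event of Theorem~\ref{thm:oracle},
\[
\sup_{K'}|\hat f-g|\lesssim\sqrt N\,\lambda^{(2k-1)/(4k)} .
\]
\end{corollary}

For example, if $f_*$ is a shallow network in a fixed class $\mathcal F$, then $\hat f\to f_*$ uniformly on $K'$ in probability under any $o(n)$ outliers, provided $\eta\le\lambda$ and $\lambda\to0$ slowly enough.

\begin{corollary}\label{cor:rate}
Let $2k<J$, $\mathcal F=\M_N$ and $\|f_*\|_{H^k(\Omega)}\le1$. For $N\asymp n^{(J-1)/(2k+J)}$ and $\eta\le\lambda\asymp n^{-2k/(2k+J)}$, with probability at least $1-C/n$,
\[
\Risk(\hat f)\lesssim n^{-2k/(2k+J)}+m/n .
\]
For Gaussian noise this order is minimax optimal.
\end{corollary}

\begin{corollary}\label{cor:over}
Let $2k<J$, $\mathcal F=\M_N$, $\lambda\ge N^{-2k/(J-1)}$ and $\eta\to0$, with $f_*$ fixed. If $S_N^2/(n\lambda)\to\infty$, then $T_h(\hat f)\to0$ in probability, and $\Prob(\Risk_n(\hat f)\ge c)\to1$ for some $c>0$.
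\end{corollary}

In this range of $\lambda$, the class $\M_N$ therefore begins to interpolate the noise at $N\asymp(n\lambda)^{(J-1)/(J-2k)}$. A particular activation may tolerate a larger width.

\section{Conclusion}

We determined the optimal Sobolev constant for sums of $N$ ridge functions throughout $1<kq\le J$. When $kq<J$, whether HOVR excludes spikes is decided by depth: it does so for one hidden layer and fails for two.

Three limitations remain. For $k=q=1$, the constant lies between the orders $N$ and $2^NN^{J-1}$, and we have not determined it. We have not tracked the dependence of the constants on $J$. Finally, Section~\ref{sec:conv} concerns approximate global minimizers and does not show that a given algorithm finds one.

\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.} 7.
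\item Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39.
\item Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer.
\item Chui, C. K., Li, X. and Mhaskar, H. N. (1994). Neural networks for localized approximation. \emph{Math. Comp.} 63.
\item Diaconis, P. and Shahshahani, M. (1984). On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Stat. Comput.} 5.
\item Ding, Z., Duan, C., Jiao, Y. and Yang, J. Z. (2024). Semi-supervised deep Sobolev regression. arXiv:2401.04535.
\item Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. \emph{COLT}.
\item Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. \emph{AISTATS}.
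\item Grohs, P. and Voigtlaender, F. (2021). Sobolev-type embeddings for neural network approximation spaces. arXiv:2110.15304.
\item Johnen, H. and Scherer, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. \emph{Lecture Notes in Math.} 571.
\item Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2008). Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. \emph{J. Approx. Theory} 152.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\item Logan, B. F. and Shepp, L. A. (1975). Optimal reconstruction of a function from its projections. \emph{Duke Math. J.} 42.
\item Maiorov, V. and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25.
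\item Moradi, P., Akbarinodehi, H. and Maddah-Ali, M. A. (2025). Adversarial robustness of nonparametric regression. arXiv:2505.17356.
\item Nadler, B., Srebro, N. and Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. \emph{NeurIPS}.
\item Okuno, A. and Yagishita, S. (2023). Outlier-robust neural network training: variation regularization meets trimmed loss to prevent functional breakdown. arXiv:2308.02293.
\item Oskolkov, K. I. (1997). Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proc. Steklov Inst. Math.} 219.
\item Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30.
\item Pinkus, A. (2015). \emph{Ridge Functions}. Cambridge University Press.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79.
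\item Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
\item Smith, K. T. (1961). Inequalities for formally positive integro-differential forms. \emph{Bull. Amer. Math. Soc.} 67.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. AMS.
\item Wang, Y. (2026). Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.
\item Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
\end{list}}

\clearpage
\appendix
{\LARGE\bf Supplementary Materials}

\section{Classical Facts}

Let $B$ be the unit ball of $\R^J$, and let $\mathrm da$ be the uniform probability on the unit sphere. Let $V_d\subset L^2(B)$ consist of the polynomials of degree at most $d$ that are orthogonal to all polynomials of degree less than $d$. We write $f_d$ for the projection of $f$ onto $V_d$, and $\|\cdot\|$ for the norm of $L^2(B)$.

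\paragraph{(F1) Ridge polynomials} (Petrushev, 1998; Szeg\H{o}, 1975, Theorem 8.21.8).
Let $p_d$ be the Gegenbauer polynomial $C_d^{(J/2)}$, normalized so that $\|p_d(a\cdot x)\|=1$ for $|a|=1$. These polynomials form an orthogonal basis for the weight $(1-t^2)^{(J-1)/2}$. Each has the parity of $d$, and they are uniformly bounded on $[-1/2,1/2]$. Moreover $p_d(a\cdot x)\in V_d$.

Let $\mathcal H_d$ consist of the restrictions to the sphere of polynomials of degree at most $d$ with the parity of $d$. Its dimension is $D_d=\binom{d+J-1}{J-1}\asymp(d+1)^{J-1}$, and its reproducing kernel in $L^2(\mathrm da)$ is
\begin{equation}\label{eq:kernel}
\mathcal K_d(a,b)=C_d^{(J/2)}(a\cdot b)=D_d\int_Bp_d(a\cdot x)\,p_d(b\cdot x)\diff x .
\end{equation}

\paragraph{(F2) Polynomials as ridge sums} (Pinkus, 2015, Chapter 5).
Every polynomial of degree at most $d$ is a sum of $D_d$ ridge polynomials.

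\paragraph{(F3) Polynomial approximation.}
For $f\in H^k(\Omega)$ and $R\ge1$, some polynomial $g$ of degree at most $R$ satisfies $R^k\|f-g\|_{L^2(\Omega)}+\|g\|_{H^k(\Omega)}\lesssim\|f\|_{H^k(\Omega)}$. On the ball,
\begin{equation}\label{eq:jackson}
\sum_d(d+1)^{2k}\|f_d\|^2\lesssim\|f\|_{H^k(B)}^2 .
\end{equation}
Both statements follow by extending $f$ with compact support in a larger cube $(-L,L)^J$, substituting $x_j=L\cos t_j$, and truncating the Fourier series.

Let $\omega_k(f,t)_q$ be the $k$th modulus of smoothness in $L^q(B)$, so that $\omega_k(f,t)_q\lesssim t^k\|f\|_{W^{k,q}(B)}$. Its equivalence with the $K$-functional (Johnen and Scherer, 1977), combined with \eqref{eq:jackson}, gives
\begin{equation}\label{eq:jackson2}
\Big(\sum_{d+1\ge\ell}\|f_d\|^2\Big)^{1/2}\lesssim\omega_k(f,1/\ell)_2+\ell^{-k}\|f\|\qquad(\ell\ge1).
\end{equation}

\paragraph{(F4) Sobolev representation} (Brenner and Scott, 2008, Chapter 4).
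For $f\in W^{k,1}(B)$ and almost every $x\in B$,
\[
|f(x)|\lesssim\|f\|_{L^1(B)}+\int_B|x-y|^{k-J}|\nabla^kf(y)|\diff y .
\]

\paragraph{(F5) Coercivity.}
We have $\|f\|_{W^{k,q}(\Omega)}\lesssim\|f\|_{L^q(\Omega)}+C_{k,q}(f)^{1/q}$. This is standard if all weights are positive, and for $q>1$ the pure derivatives suffice (Smith, 1961). By Rellich's theorem and (F2), every $f\in\M_N$ can then be written as
\[
f=P+f^\circ,\qquad P\in\mathcal P,\quad f^\circ\in\M_{N+N_0},\quad\|f^\circ\|_{W^{k,q}(\Omega)}\lesssim C_{k,q}(f)^{1/q},
\]
where $N_0=D_{J(k-1)}$. Note that $S_{N+N_0}\asymp S_N$.

\section{Detailed Proofs}

\subsection{A representation with bounded atoms}\label{s:rep}

Put $\rho=1/144$ and $\theta_d=\min\{1,N/(d+1)^{J-1}\}$. We will use $D_d\theta_d\lesssim N$ and $4^{-d}\lesssim\theta_d$.

\begin{lemma}\label{lem:rep}
There are univariate polynomials $u_d,v_d$, depending only on $J$ and $d$, such that for each fixed $i\ge0$,
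\begin{equation}\label{eq:atoms}
|u_d^{(i)}(t)|+|v_d^{(i)}(t)|\lesssim(d+1)^i\qquad(|t|\le\rho),
\end{equation}
and with the following property. For every sum $f$ of $N$ continuous ridge functions, there are functions $\nu_d,\chi_d$ on the sphere such that
\begin{gather}
f_d(x)=\int\big\{\chi_d(a)\,u_d(a\cdot x)+2^{-d}v_d(a\cdot x)\big\}\,\nu_d(a)\diff a,\label{eq:rep}\\
\int\nu_d^2\diff a=D_d\|f_d\|^2,\qquad 0\le\chi_d\le1,\qquad\int\chi_d\diff a\lesssim\theta_d .\label{eq:mass}
\end{gather}
Consequently, for each fixed $\beta$,
\begin{equation}\label{eq:point}
|\partial^\beta f_d(x)|\lesssim\sqrt N\,(d+1)^{|\beta|}\,\|f_d\|\qquad(|x|\le\rho).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The atoms.} Let $u_d$ be the sum of the monomials of $p_d$ of degree at most $d/2$, and let $v_d=2^d(p_d-u_d)$. Since $|p_d|\lesssim1$ on $[-1/2,1/2]$, Bernstein's growth lemma gives $|p_d(z)|\lesssim(1+\sqrt2)^d\le3^d$ for complex $|z|\le1/2$. By Cauchy's estimate, the coefficient of $t^l$ in $p_d$ is $O(3^d2^l)$. Hence, for $|t|\le2\rho$,
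\[
|p_d(t)-u_d(t)|\lesssim3^d\sum_{l>d/2}36^{-l}\lesssim2^{-d}.
\]
Thus $u_d$ and $v_d$ are uniformly bounded on $[-2\rho,2\rho]$. Bernstein's inequality for derivatives in the interior of an interval gives \eqref{eq:atoms}.

\emph{The density.} Write $f=\sum_jg_j(a_j\cdot x)$. Expanding each $g_j$ as in (F1) shows that $f_d=\sum_jc_jp_d(a_j\cdot x)$ for some real $c_j$. Put $\nu_d=\sum_jc_j\mathcal K_d(a_j,\cdot)$. The reproducing property and \eqref{eq:kernel} give
\begin{equation}\label{eq:quad}
\int\nu_d^2\diff a=\sum_{i,j}c_ic_j\mathcal K_d(a_i,a_j)=D_d\|f_d\|^2,\qquad
\int Y\nu_d\diff a=\sum_jc_jY(a_j)\quad(Y\in\mathcal H_d).
\end{equation}

\emph{The cutoff.} Let $d'=\lfloor d/4\rfloor$. Take an orthonormal basis $Y_1,\dots,Y_{N'}$, $N'\le N$, of the span of the functions $\mathcal K_{d'}(a_j,\cdot)$, and define
\[
\chi_d(a)=D_{d'}^{-1}\sum_{l=1}^{N'}Y_l(a)^2 .
\]
The sum is the squared norm of the projection of $\mathcal K_{d'}(a,\cdot)$ onto this span, and $\mathcal K_{d'}(a,\cdot)$ has squared norm $D_{d'}$. Therefore $0\le\chi_d\le1$ and $\chi_d(a_j)=1$ for every $j$. Also $\int\chi_d\diff a\le\min\{1,N/D_{d'}\}\lesssim\theta_d$.

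The polynomial $\chi_d$ is even and has degree at most $d/2$. For fixed $x$, the function of $a$ in braces in \eqref{eq:rep} thus belongs to $\mathcal H_d$. Its value at $a_j$ is $p_d(a_j\cdot x)$, so \eqref{eq:quad} proves \eqref{eq:rep}. Finally, by the Cauchy--Schwarz inequality,
\[
\int(\chi_d+2^{-d})|\nu_d|\diff a\lesssim(\theta_dD_d)^{1/2}\|f_d\|\lesssim\sqrt N\|f_d\| .
\]
Differentiating \eqref{eq:rep} now gives \eqref{eq:point}.
\end{proof}

Whenever $\sum_d\|f_d\|<\infty$, \eqref{eq:point} shows that $\sum_df_d$ converges uniformly on $\{|x|\le\rho\}$. Its sum there is $f$, because $f$ is continuous.

\subsection{Proof of Theorem~\ref{thm:sobolev}(i)}

We first work on $B$. Put $A=\|f\|_{W^{k,q}(B)}$ and $M=\sup_B|f|$, and define
\[
(s,G)=(k,\,A)\ \text{ if }q\ge2,\qquad(s,G)=(kq/2,\,M^{1-q/2}A^{q/2})\ \text{ if }q<2 .
\]
In both cases $1/2<s\le k$, and
\begin{equation}\label{eq:block}
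\sum_{\ell\le d+1<2\ell}\|f_d\|\lesssim\ell^{1/2-s}G\qquad(\ell=1,2,4,\dots).
\end{equation}
For $q\ge2$, this follows from \eqref{eq:jackson} and the Cauchy--Schwarz inequality. For $q<2$, use \eqref{eq:jackson2} instead, together with $\|f\|\le G$ and
\[
\omega_k(f,t)_2^2\le(2^kM)^{2-q}\,\omega_k(f,t)_q^q\lesssim t^{2s}G^2 .
\]
In particular, $\sum_d\|f_d\|<\infty$.

Fix a smooth $\varphi$ supported in $\{|z|\le\rho\}$, with integral one and vanishing moments of orders $1,\dots,k$. For $0<r\le1$, let $\Lambda_rf=\int f(rz)\varphi(z)\diff z$. Taylor's formula and \eqref{eq:point} give
\[
|f_d(0)-\Lambda_rf_d|\lesssim\sqrt N\min\{1,(d+1)r\}^{k+1}\|f_d\| .
\]
Summing over dyadic blocks with \eqref{eq:block}, we obtain
\begin{equation}\label{eq:high}
|f(0)-\Lambda_rf|\lesssim\sqrt N\,G\sum_{\ell}\min\{1,\ell r\}^{k+1}\ell^{1/2-s}\lesssim\sqrt N\,r^{s-1/2}G .
\end{equation}
Next, average (F4) over $\{|x|\le r\}$ and apply H\"older's inequality:
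\begin{equation}\label{eq:low}
|\Lambda_rf|\lesssim A+\int_B(r+|y|)^{k-J}|\nabla^kf(y)|\diff y\lesssim
\begin{cases}r^{k-J/q}A,&kq<J,\\ (\log(e/r))^{1-1/q}A,&kq=J.\end{cases}
\end{equation}

Take $r=r_N$. Then \eqref{eq:low} is $O(S_NA)$. If $q\ge2$, we have $\sqrt Nr^{k-1/2}=r^{k-J/q}\le S_N$. If $q<2$, we have $\sqrt Nr^{s-1/2}=r^{(kq-J)/2}\le S_N^{q/2}$, so \eqref{eq:high} is $O(M^{1-q/2}(S_NA)^{q/2})$. By Young's inequality, in either case and for any $\kappa>0$,
\begin{equation}\label{eq:local}
|f(0)|\le\kappa M+C_\kappa S_NA .
\end{equation}

To remove $M$, let $\delta(x)=\dist(x,\partial\Omega)$ and $M_*=\sup_\Omega\delta^{J/q}|f|$, which is finite by continuity. The function $z\mapsto f(x+\delta(x)z/2)$ is again a sum of $N$ ridge functions. For this function,
\[
M\le(2/\delta(x))^{J/q}M_*,\qquad A\lesssim\delta(x)^{-J/q}\|f\|_{W^{k,q}(\Omega)} .
\]
Hence \eqref{eq:local} gives $M_*\le\kappa2^{J/q}M_*+C'_\kappa S_N\|f\|_{W^{k,q}(\Omega)}$. Choosing $\kappa=2^{-1-J/q}$ completes the proof.\qed

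\subsection{Proof of Theorem~\ref{thm:sobolev}(ii)}\label{s:lower}

Translate so that $x_0=0$, and put $L=2\operatorname{diam}\Omega$.

\paragraph{Polynomial spikes.}
For odd $b$, the function $s_b(t)=\sin(b\arcsin t)/(bt)$ is a polynomial of degree $b-1$ with $s_b(0)=1$. On the rectangle $|\operatorname{Re}z|\le3/4$, $|\operatorname{Im}z|\le1/(4b)$, we have $|\operatorname{Im}\arcsin z|\lesssim1/b$, and hence $|s_b(z)|\lesssim(1+b|z|)^{-1}$. Cauchy's estimate gives $|s_b^{(i)}(t)|\lesssim b^i(1+b|t|)^{-1}$ for $|t|\le1/2$. Thus $\phi_b(x)=\prod_{j=1}^Js_b(x_j/L)^{J+1}$ satisfies
\begin{equation}\label{eq:needle}
\phi_b(0)=1,\qquad|\partial^\beta\phi_b(x)|\lesssim b^{|\beta|}(1+b|x|)^{-J-1}\qquad(|\beta|\le k,\ |x|\le L/2).
\end{equation}
Let $b_N$ be the largest odd $b$ with $D_{J(J+1)(b-1)}\le N$, so that $b_N\asymp N^{1/(J-1)}$. By (F2), $\M_N$ contains every linear combination of translates of the $\phi_b$ with $b\le b_N$.

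If $q\le2$ and $kq<J$, then $\|\phi_{b_N}\|_{W^{k,q}(\Omega)}\lesssim b_N^{k-J/q}\asymp1/S_N$, as required. For $k=q=1$, the same example gives the lower bound $N$ mentioned in the conclusion.

If $kq=J$, let $f$ be the sum of $\phi_{3^l}$ over all $l\ge0$ with $3^l\le b_N$. Then $f(0)\asymp\log eN$. By \eqref{eq:needle}, $|\partial^\beta f(x)|\lesssim(b_N^{-1}+|x|)^{-k}$ for $|\beta|\le k$, so $\|f\|_{W^{k,q}(\Omega)}^q\lesssim\log eN$. The function $f/f(0)$ has the required properties.

\paragraph{Random spikes.}
Let $q\ge2$ and $kq<J$. We use Maurey's sampling method, as in Barron (1993). Let $\sigma(t)=1/(1+e^{-t})$, whose odd derivatives at zero are nonzero. Put $g=\sigma^{(2J+1)}/\sigma^{(2J+1)}(0)$. This is a Schwartz function with $g(0)=1$ and $|\hat g(\xi)|\lesssim|\xi|^{2J}$. With $r=r_N$ and independent standard Gaussian vectors $a_j$, define
\[
f(x)=\frac1N\sum_{j=1}^Ng(a_j\cdot x/r),\qquad\text{so that }f(0)=1 .
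\]
Its mean is $F(x/r)$, where $F(z)=(2\pi)^{-1}\int\hat g(\xi)e^{-\xi^2|z|^2/2}\diff\xi$. For $|\beta|\le k$,
\[
|\partial^\beta F(z)|\lesssim\int|\hat g(\xi)||\xi|^{|\beta|}e^{-\xi^2|z|^2/4}\diff\xi\lesssim(1+|z|)^{-2J-1}.
\]
Hence $\|\E f\|_{W^{k,q}(\Omega)}^q\lesssim r^{J-kq}$.

Fix $x\ne0$, and let $X=\partial_x^\beta g(a_1\cdot x/r)$. Splitting $a_1$ into its components along and orthogonal to $x$ shows that $\E|X|^t\lesssim r^{-kt}\,r/|x|$ for $t\in\{2,q\}$. Rosenthal's inequality gives
\[
\E|\partial^\beta(f-\E f)(x)|^q\lesssim(\E X^2/N)^{q/2}+N^{1-q}\E|X|^q .
\]
Since $q<J$, both $|x|^{-q/2}$ and $|x|^{-1}$ are integrable on $\Omega$. Therefore
\[
\E\|f-\E f\|_{W^{k,q}(\Omega)}^q\lesssim r^{-kq}(r/N)^{q/2}\{1+(Nr)^{1-q/2}\}\lesssim r^{J-kq},
\]
where we used $(r/N)^{q/2}=r^J$ and $Nr\ge1$. Some realization of $f$ thus has norm $O(1/S_N)$.

Finally, $g$ is a limit in $C^k(\R)$ of difference quotients of $\sigma$, each using $2J+2$ units. Apply the construction with $\lfloor N/(2J+2)\rfloor$ directions, approximate, and divide by the value at zero. For $N<2J+2$, a constant function suffices.\qed

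\subsection{Proofs of Proposition~\ref{prop} and Corollary~\ref{cor:bd}}\label{s:prop}

\begin{proof}[Proof of Proposition~\ref{prop}(i)]
By rescaling, it suffices to bound $f(0)$ using the norm on $B$. Let $t_j$ be independent and uniform on the discs of radius $1/(2N)$ in the hyperplanes $a_j^\perp$. A difference with step $t_j$ annihilates the $j$th ridge function, a classical device (see Diaconis and Shahshahani, 1984). Hence
\[
\sum_{I\subset\{1,\dots,N\}}(-1)^{|I|}f\Big(\sum_{j\in I}t_j\Big)=0 .
\]
For nonempty $I$, condition on all but one $t_j$ with $j\in I$. The conditional mean of the absolute value of this term is an average of $|f|$ over a disc of radius $1/(2N)$ inside $B/2$. By the trace inequality it is $O(N^{J-1}\|f\|_{W^{1,1}(B)})$. Summing over $I$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}(ii)]
Put $F_r(x)=2\sum_iv_i\sigma(-|x-z_i|^2/r^2)$. As $r\to0$, it has the stated pointwise limit, and $C_{k,q}(F_r)=O(r^{J-kq})$. Choose $b$ with $\sigma'(b)\sigma''(b)\ne0$. As $\kappa\to0$,
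\[
\frac{\sigma(b+\kappa t)-\sigma(b)}{\kappa\sigma'(b)}\to t,\qquad
\frac{\sigma(b+\kappa t)+\sigma(b-\kappa t)-2\sigma(b)}{\kappa^2\sigma''(b)}\to t^2
\]
in $C^k$ on compact sets. Thus $2J$ units in the first layer approximate all the functions $|x-z_i|^2$, and $s$ units in the second approximate $F_r$ in $C^k(\Omega)$. One unit in each later layer approximates the identity. A diagonal sequence proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bd}]
We start with the comparison used by Alfons, Croux and Gelper (2013) and by Okuno and Yagishita. At least $h$ observations are clean, so $\Obj(f)\le M_0:=(2n)^{-1}\sum_iy_i^2+\eta$. Hence $C_{k,q}(f)\le M_0/\lambda$, and each retained residual is at most $\sqrt{2nM_0}$ in absolute value.

Write $f=P+f^\circ$ as in (F5). Theorem~\ref{thm:sobolev} gives $\sup_K|f^\circ|\lesssim S_N(M_0/\lambda)^{1/q}$. At least $h-m\ge p$ retained observations are clean, so $|P|\le CS_N$ at $p$ clean covariates. For each of the finitely many such sets, the maximum of $|P|$ over the set is a norm on $\mathcal P$. Therefore $\sup_K|P|\le CS_N$. For $k=q=1$, use Proposition~\ref{prop}(i) in place of Theorem~\ref{thm:sobolev}.
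\end{proof}

\subsection{Proof of Theorem~\ref{thm:rad}}\label{s:rad}

Let $\delta=\dist(K,\partial\Omega)$. Cover $K$ by finitely many balls of radius $\rho\delta$ centered in $K$, and split the sum accordingly. After rescaling, we may assume that $|x_i|\le\rho$ and $\|f\|_{H^k(B)}\le1$.

Define $U_d(a)=\sum_i\zeta_iu_d(a\cdot x_i)$ and $U_d'(a)=\sum_i\zeta_iv_d(a\cdot x_i)$. By \eqref{eq:mass} and H\"older's inequality,
\[
\int\chi_d^2U_d^2\diff a\lesssim\theta_d^{\,1-1/J}\Big(\int U_d^{2J}\diff a\Big)^{1/J}.
\]
Applying the Cauchy--Schwarz inequality to \eqref{eq:rep} therefore gives $|\sum_i\zeta_if_d(x_i)|\lesssim W_d\|f_d\|$, where
\[
W_d^2=D_d\,\theta_d^{\,1-1/J}\Big\{\Big(\int U_d^{2J}\diff a\Big)^{1/J}+\int (U_d')^2\diff a\Big\}.
\]
The variable $W_d$ does not depend on $f$ or on its directions. Khintchine's and Jensen's inequalities, with \eqref{eq:atoms}, yield $\E W_d^2\lesssim nD_d\theta_d^{1-1/J}$. Put $R=N^{1/(J-1)}$. Summing over $d$ and using \eqref{eq:jackson}, we obtain
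\[
\E\sup_f\Big|\sum_i\zeta_if(x_i)\Big|^2\lesssim\sum_{d\ge0}\frac{\E W_d^2}{(d+1)^{2k}}
\lesssim n\sum_{l\ge1}l^{J-1-2k}\min\{1,R/l\}^{(J-1)^2/J}.
\]
The terms with $l\le R$ sum to $O(S_N^2)$. For $l>R$, the exponent of $l$ is $1-2k-1/J<-1$, so these terms sum to $O(R^{J-2k})=O(S_N^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{s:oracle}

Let $n\ge2$. Write $\psi_t(u)=\min\{u^2,t^2\}$ and $A(f)=1+C_{k,2}(f)^{1/2}$. We begin with a uniform deviation bound.

\begin{lemma}\label{lem:dev}
Fix $t_+\ge1$, and let $(x_i,z_i)$ be i.i.d.\ in $K\times\R$. With probability at least $1-1/n$, all $f\in\M_N$ and $0\le t\le t_+$ satisfy
\[
\Big|\frac1n\sum_i\psi_t(z_i-f(x_i))-\E\psi_t(z-f(x))\Big|\lesssim\frac{S_NA(f)+\sqrt{\log n}}{\sqrt n},
\]
with a constant that may depend on $t_+$.
\end{lemma}

\begin{proof}
The left side is at most $t_+^2$. It therefore suffices to treat the classes $\{f:A(f)\le A\}$ for the $O(\log n)$ dyadic values $A\ge1$ with $S_NA\le\sqrt n$.

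Fix such an $A$, condition on the sample, and write $f=P+f^\circ$ as in (F5). By Theorem~\ref{thm:sobolev}, $|f^\circ|\le C_1\sqrt n$ on $K$. Clipping $z_i-P(x_i)$ at $\pm(C_1\sqrt n+t_+)$ does not change the loss. Rounding the clipped values and $t$ down to multiples of $1/n$ changes it by $O(1/n)$. The rounded vector $z'$ is determined by the signs of $O(n^{5/2})$ affine functions on $\mathcal P$. Hence at most $n^C$ pairs $(z',t)$ occur.

For each pair, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and Theorem~\ref{thm:rad} give
\[
\E_\zeta\sup_{f^\circ}\Big|\frac1n\sum_i\zeta_i\psi_t(z_i'-f^\circ(x_i))\Big|\lesssim\frac{S_NA}{\sqrt n},
\]
where $f^\circ$ ranges over $\M_{N+N_0}$ with $\|f^\circ\|_{H^k(\Omega)}\lesssim A$. Changing one sign changes this supremum by $O(1/n)$. By McDiarmid's inequality, maximizing over the $n^C$ pairs adds $O(\sqrt{\log n/n})$ to the expectation. Symmetrization, McDiarmid's inequality for the sample, and a union bound over $A$ finish the proof.
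\end{proof}

\paragraph{Curvature.}
Put $\Psi_t(u)=\E\psi_t(e-u)-\E\psi_t(e)$. Then
\[
\Psi_t(u)=\int_0^t2s\,\{\Prob(|e|\le s)-\Prob(|e-u|\le s)\}\diff s .
\]
The expression in braces is even in $u$, vanishes at zero, and has derivative $\pi(u-s)-\pi(u+s)>0$ for $u,s>0$. Thus $\Psi_t(u)$ increases with $t$ and with $|u|$. Moreover,
\[
\Psi_t''(u)=2\Prob(|e-u|\le t)-2t\{\pi(u-t)+\pi(u+t)\}
\]
is continuous, at most $2$, and positive at $u=0$. For fixed $0<t_-\le t_+$, it follows that
\begin{equation}\label{eq:curv}
\Psi_t(u)\asymp\min\{u^2,1\}\qquad(t_-\le t\le t_+,\ u\in\R).
\end{equation}

\paragraph{The trimming threshold.}
Choose $t_->0$ with $2t_-\pi(0)\le\tau/4$, and $t_+\ge\max\{1,t_-\}$ with $\Prob(|e|>t_+-1)\le\tau/4$. Since $\Risk(g)\le\tau/4$,
\[
\Prob(|y-g(x)|\le t_-)\le\tau/4,\qquad\Prob(|y-g(x)|>t_+)\le\tau/2 .
\]
By Hoeffding's inequality, with probability at least $1-2e^{-\tau^2n/2}$, each of these events occurs for fewer than $\tau n$ clean observations. Let $t$ be the $h$th smallest absolute residual of $g$ on the contaminated data. Assumption~\ref{ass}(c) then gives $t\in[t_-,t_+]$ for every contamination.

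\paragraph{Comparison.}
For any $f$ with contaminated residuals $r_i$,
\[
nT_h(f)\ge\sum_{i=1}^n\psi_t(r_i)-(n-h)t^2,
\]
with equality for $f=g$. Since $\Obj(\hat f)\le\Obj(g)+\eta$, restoring the replaced observations gives
\[
\frac1{2n}\sum_i\{\psi_t(y_i-\hat f(x_i))-\psi_t(y_i-g(x_i))\}+\lambda C_{k,2}(\hat f)\le\lambda C_{k,2}(g)+\eta+\frac{t_+^2m}{n}.
\]
By Lemma~\ref{lem:dev} with $z_i=y_i$, and by \eqref{eq:curv},
\[
\Risk(\hat f)+\lambda C_{k,2}(\hat f)\lesssim\Risk(g)+\lambda C_{k,2}(g)+\eta+\frac mn+\frac{S_N\{A(\hat f)+A(g)\}+\sqrt{\log n}}{\sqrt n}.
\]
For any $\kappa>0$, we have $S_NA(f)/\sqrt n\le\kappa\lambda A(f)^2+S_N^2/(4\kappa n\lambda)$. Taking $\kappa$ small absorbs $C_{k,2}(\hat f)$ into the left side, which is therefore $O(\Delta)$. Finally, Lemma~\ref{lem:dev} with $z_i=f_*(x_i)$ and $t=1$, together with the same inequality, gives $\Risk_n(\hat f)\lesssim\Delta$.\qed

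\subsection{Proofs of Corollaries~\ref{cor:sup}--\ref{cor:over}}\label{s:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
Let $\alpha=1-1/(2k)$. For a sum $f$ of $2N$ ridge functions and $\ell\ge1$, \eqref{eq:point} and \eqref{eq:jackson} give
\[
|f(0)|\lesssim\sqrt N\sum_d\|f_d\|\lesssim\sqrt N\,\big(\ell^{1/2}\|f\|+\ell^{1/2-k}\|f\|_{H^k(B)}\big).
\]
Optimizing over $\ell$ yields an interpolation inequality with the exponents of dimension one:
\begin{equation}\label{eq:agmon}
|f(0)|\lesssim\sqrt N\,\|f\|^{\alpha}\,\|f\|_{H^k(B)}^{1-\alpha}.
\end{equation}

Put $u=\hat f-g\in\M_{2N}$. Theorem~\ref{thm:oracle} gives $\int_K\min\{u^2,1\}\lesssim\lambda$ and $C_{k,2}(u)\lesssim1$. Write $u=P+u^\circ$ as in (F5). Since $\lambda$ is small, Markov's inequality shows that $|u|\le1$ and $|u^\circ|\lesssim1$ on at least half of the volume of $K$. The Remez inequality then bounds $P$, so $\|u\|_{H^k(\Omega)}\lesssim1$.

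Let $\delta=\delta(x)=\dist(x,\partial K)$ and $M_*=\sup_K\delta^{kJ}|u|$. On the ball of radius $\delta/2$ around $x\in\operatorname{int}K$, we have $|u|\lesssim\delta^{-kJ}(1+M_*)\min\{|u|,1\}$. Rescaling this ball and applying \eqref{eq:agmon},
\[
|u(x)|\lesssim\sqrt N\,\lambda^{\alpha/2}\,\delta^{-J/2-kJ\alpha}(1+M_*)^\alpha .
\]
Since $J/2+kJ\alpha=kJ$, we obtain $M_*\lesssim\sqrt N\lambda^{\alpha/2}(1+M_*)$. The smallness assumption gives $M_*\lesssim\sqrt N\lambda^{\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By (F2) and (F3), $\M_N$ contains a polynomial $g$ with $C_{k,2}(g)\lesssim1$ and $\Risk(g)\lesssim N^{-2k/(J-1)}\asymp\lambda$. Also $S_N^2/(n\lambda)\asymp\lambda$, and $\sqrt{\log n/n}\lesssim\lambda$ because $2k<J$. Theorem~\ref{thm:oracle} gives the upper bound.

The lower bound $n^{-2k/(2k+J)}$ already holds for bounded $C^k$ functions without contamination (Stone, 1982), and clipping transfers it to $\Risk$. For the term $m/n$, compare $f_*=0$ with a smooth bump of small constant height, whose support has volume $\asymp m/n$ and probability at most $m/(4n)$. Since $2k<J$, the bump lies in the unit ball of $H^k$. With probability at least $3/4$, at most $m$ observations fall in its support, and the adversary can make the two datasets identical. The two targets differ by order $m/n$ in truncated squared loss.
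\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:over}]
Choose $M$ with $\Prob(|y|>M)\le\tau/2$. Let $I$ index the unreplaced observations with $|y_i|\le M$. With probability tending to one, $|I|\ge h$. With $b=b_N$ from Supplement~\ref{s:lower}, put
\[
f(x)=\sum_{i\in I}y_i\phi_b(x-x_i)\in\M_N .
\]
Let $w(x)=(1+b|x|)^{-J-1}$ and $v=nb^{-J}$. By \eqref{eq:needle}, the residual at $j\in I$ is $O(\sum_{i\ne j}w(x_j-x_i))$, and $|\nabla^kf(x)|=O(b^k\sum_iw(x-x_i))$. Here the sums run over all original covariates, and each has second moment $O(v+v^2)$. Therefore
\[
\Obj(f)=O_{\Prob}\big((1+\lambda b^{2k})(v+v^2)\big).
\]
We have $\lambda b^{2k}\gtrsim1$ and $\lambda b^{2k}v\asymp n\lambda/S_N^2\to0$. Hence $\Obj(\hat f)\to0$ in probability, and so does $T_h(\hat f)$.

At least $h-m\ge\tau n$ observations retained by $\hat f$ are clean. All but $o_{\Prob}(n)$ of them have absolute residual at most $t_-/2$. With probability tending to one, at most $\tau n/2$ observations have $|e_i|\le t_-$. Thus $|\hat f(x_i)-f_*(x_i)|\ge t_-/2$ for at least $\tau n/4$ indices, with probability tending to one, which proves the last claim.
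\end{proof}

\end{document}
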